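\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Pair Budgets for Relative-Error Approximation of the Linear ROC--SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ROC--SVM minimizes a hinge loss averaged over all positive--negative pairs. \citet{bae} keep only as many random pairs as there are observations, and bound the additive error by a quantity that grows with the norm of the classifier. We ask how many pairs, chosen and given nonnegative weights after seeing the data, yield relative error $\eps\le 1/2$ for all linear classifiers at once. Let $m\le N$ be the class sizes. With two predictors, $O(\eps^{-1}N\log(1+m))$ pairs suffice on every data set, and the same pairs serve every nonnegative nonincreasing loss, Lipschitz or not. For the hinge loss this is optimal in the worst case, up to a constant factor, whenever $\eps\ge m^{-\alpha}$ for a fixed $\alpha<1$. With three predictors there are data from which no pair can be removed. For the zero--one loss that defines the AUC, the transition comes one dimension later: at fixed $\eps$ the worst-case budget is $\Theta(N\log(1+m))$ with three predictors and $mN$ with four. The results concern the number of pairs, not the time needed to select them.
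\end{abstract}

\section{Introduction}
When one class is rare, a binary classifier is commonly judged by the area under its ROC curve (AUC). Given data $(\bx_i,y_i)\in\mathbb{R}^p\times\{-1,1\}$, $i=1,\dots,n$, let $I_+$ and $I_-$ index the two classes and put $\Lambda=I_+\times I_-$. We write $m\ge1$ for the smaller class size and $N$ for the larger, so that $|\Lambda|=mN$. For a nonincreasing loss $\phi:\mathbb{R}\to[0,\infty)$, the empirical risk of the score $\bbeta^\top\bx$ is
\begin{align}\label{eq:U}
U(\bbeta)=\frac{1}{mN}\sum_{(i,j)\in\Lambda}\phi\{\bbeta^\top(\bx_i-\bx_j)\}.
\end{align}
The zero--one loss $\phi(t)=\mathbf{1}\{t\le0\}$ gives one minus the empirical AUC. The hinge loss $\phi(t)=[1-t]_+$, with a quadratic penalty or constraint, gives the linear ROC--SVM \citep{rakoto}.

To avoid the quadratic number of terms, \citet{bae} replace \eqref{eq:U} by an incomplete U-statistic \citep{blom,clemencon} on $B=n$ uniformly sampled pairs. They reduce the kernel problem to the linear one by a low-rank approximation, in which case $p$ is the rank. The sampling term in their Theorem~4 is additive. It has order $B^{-1/2}$, with a coefficient that grows with the norm of the solution, and so it says little when the penalty is weak or the loss is small. Its proof also relies on Lipschitz continuity, which those authors identify as the obstacle to treating other losses. A relative error bound, valid for every $\bbeta$ and every $\phi$, would remove all of these limitations.

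Such bounds are studied under the name of coresets. For an arbitrary sum of classification losses, almost no reduction is possible even in the plane, because the points may be in convex position \citep{munteanu}. The known upper bounds therefore depend on the penalty \citep{curtin,alishahi}, or on a complexity measure that is infinite for separable data \citep{munteanu,mai}. For halfplanes containing at least a fraction $\nu$ of a point set, \citet{harpeled} obtain relative error $\eps$ from about $\nu^{-1}\eps^{-4/3}$ points, but in our problem $\nu$ can be $1/(mN)$. Survey sampling designs for pairs were recently studied by \citet{davy}. To our knowledge, no subquadratic worst-case bound was known for approximating \eqref{eq:U} with the hinge loss to relative error, even for $p=2$.

In this article, we determine the dimensions in which such a bound exists. For $p=2$, the dimension used in the simulations of \citet{bae}, we construct a stratified sample of $O(\eps^{-1}N\log(1+m))$ pairs that has relative error $\eps$ for all $\bbeta$ and all $\phi$. This is our main result. For the hinge loss and $m^{-\alpha}\le\eps\le1/2$, with $\alpha<1$ fixed, an example shows that none of its three factors can be improved. In particular, $B=O(n)$ pairs are too few in the worst case. For $p\ge3$, all $mN$ pairs may be needed. For the zero--one loss we prove a near-linear bound up to $p=3$, and show that it fails at $p=4$.

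Section~\ref{sec:design} defines the guarantees. Section~\ref{sec:upper} gives the upper bounds, Section~\ref{sec:lower} gives the examples, and Section~\ref{sec:end} discusses what remains open. All proofs are in the Appendix.

\section{Weighted Incomplete U-statistics}\label{sec:design}
\subsection{Designs with Relative Error}
We allow the pairs and their weights to depend on the data in any way.

\begin{definition}{\bf (Accurate design)}
A design is a vector $w=(w_{ij})_{(i,j)\in\Lambda}$ of nonnegative weights. Its size $B$ is the number of nonzero weights, and its risk is
\[
\tilde U(\bbeta)=\frac1{mN}\sum_{(i,j)\in\Lambda}w_{ij}\,\phi\{\bbeta^\top(\bx_i-\bx_j)\}.
\]
The design is $\eps$-accurate for $\phi$ if $|\tilde U(\bbeta)-U(\bbeta)|\le\eps U(\bbeta)$ for every $\bbeta\in\mathbb{R}^p$.
\end{definition}

The usual incomplete U-statistic is the special case in which $w_{ij}$ is proportional to the number of times $(i,j)$ is drawn. Throughout, $0<\eps\le1/2$, and $C,C_1,C_2,\dots$ denote absolute constants.

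\subsection{Consequences for Training}
Let $\phi$ be the hinge loss. \citet{bae} compare the full and incomplete losses at their respective solutions, and in their proof they pass to the norm-constrained problem. For a positive definite matrix $\bM$, which specifies both a standardization of the predictors and a radius, the constrained optimal losses are
\[
V(\bM)=\min_{\bbeta^\top\bM\bbeta\le1}U(\bbeta),\qquad
\tilde V(\bM)=\min_{\bbeta^\top\bM\bbeta\le1}\tilde U(\bbeta).
\]
Our lower bounds for the hinge loss assume only that, for some $0<c_1\le c_2$,
\begin{align}\label{eq:opt}
c_1V(\bM)\le\tilde V(\bM)\le c_2V(\bM)\quad\text{for every positive definite }\bM.
\end{align}

\begin{proposition}\label{prop:train}
Let $\phi$ be the hinge loss.
\begin{enumerate}
\item[(a)] An $\eps$-accurate design satisfies \eqref{eq:opt} with $c_1=1-\eps$ and $c_2=1+\eps$. Moreover, for any $\lambda>0$, the minimizers $\hat\bbeta$ of $F=U+\frac\lambda2\|\cdot\|^2$ and $\tilde\bbeta$ of $\tilde F=\tilde U+\frac\lambda2\|\cdot\|^2$ satisfy
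\[
F(\tilde\bbeta)\le(1+4\eps)F(\hat\bbeta),\qquad
|U(\hat\bbeta)-\tilde U(\tilde\bbeta)|\le6\sqrt\eps\,F(\hat\bbeta)\le6\sqrt\eps.
\]
\item[(b)] If \eqref{eq:opt} holds, then $c_1U(\bbeta)\le\tilde U(\bbeta)\le c_2U(\bbeta)$ for every $\bbeta$ such that $\bbeta^\top(\bx_i-\bx_j)\ge0$ on $\Lambda$.
\end{enumerate}
\end{proposition}

Part (a) bounds the quantity studied by \citet{bae} with no dependence on $\lambda$ or on the scale of the data.

\section{Near-Linear Designs in Low Dimension}\label{sec:upper}
\subsection{Stratified Sampling for Two Predictors}
Let $p=2$, rotate the direction of $\bbeta$, and rank each class from its worst-scored observation to its best. The violated pairs form a staircase in the two ranks. A pair can therefore account for a noticeable share of the violations only while the product of its ranks is small.

We attach each pair to the member with the smaller rank in the direction where the pair matters most. While that member keeps a small rank, most of its partners barely change order. We can then sort the partners once, cut the list into consecutive blocks, and draw one pair from each block. Partners that change order more often receive smaller blocks, and a counting argument shows that they are rare.

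\begin{theorem}\label{thm:plane}
Let $p\le2$. Every data set has a design of size
\[
B\le \frac{C}{\eps}\,N\log(1+m)
\]
that is $\eps$-accurate simultaneously for all nonincreasing $\phi:\mathbb{R}\to[0,\infty)$.
\end{theorem}

Three remarks are in order. First, a single design covers the hinge, squared hinge, exponential and zero--one losses. Second, the relative error decreases like $1/B$, faster than the Monte Carlo rate $B^{-1/2}$. Third, the proof must use the fact that \eqref{eq:U} contains all pairs. The differences $\bx_i-\bx_j$ can contain $\Omega(n^{4/3})$ points in convex position \citep{bilka}. A halfplane cuts off any one of those points alone, so the corresponding statement for arbitrary subsets of $\Lambda$ is false.

\subsection{The AUC with Three Predictors}
The zero--one loss does not depend on the length of $\bbeta$, and this gains one dimension.

\begin{theorem}\label{thm:auc}
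Let $p\le3$. Every data set has a design of size $B\le C\eps^{-4/3}N\log(1+m)$ that is $\eps$-accurate for the zero--one loss.
\end{theorem}

The proof first bounds the total sensitivity of the pairs, in the sense of \citet{langberg}. It then applies partial coloring with chaining, following \citet{matousek} and the size-sensitive version of \citet{dutta}. Allowing unequal weights lets us avoid further logarithmic factors.

\section{Lower Bounds}\label{sec:lower}
We describe the examples with $|I_+|=m$. Exchanging the labels and negating the predictors leaves all differences unchanged and covers the other case. Number the positives $\bx_i^+$ by $i=1,\dots,m$ and the negatives $\bx_j^-$ by $j=1,\dots,N$.
\begin{itemize}
\item Planar Model -- $\bx_i^+=(0,\eta^{m+1-i})^\top$ and $\bx_j^-=-(j,N^2+j^2)^\top$, where $0<\eta<1$.
\item Spatial Model -- $\bx_i^+=(\sigma_i,0,2+\sigma_i^2)^\top$ and $\bx_j^-=-(0,t_j,t_j^2)^\top$, where the $\sigma_i\in[0,1]$ are distinct and the $t_j\in[0,1]$ are distinct.
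\end{itemize}
The spatial model is a version of the familiar three-dimensional Minkowski sum in which every pair is a vertex; see \citet{fukuda}. It arises almost surely when the classes are sampled from continuous distributions on the two arcs.

\begin{theorem}\label{thm:lower}
Let $1\le m\le N$. In (i)--(iii), $\phi$ is the hinge loss.
\begin{enumerate}
\item[(i)] In the planar model with $\eta=\eps$, any design satisfying \eqref{eq:opt} with $c_1=1-\eps$ and $c_2=1+\eps$ has
\[
B\ge\frac{1}{6\eps}\,N\log(1+\eps m).
\]
\item[(ii)] In the planar model with $\eta=1/2$, any design of size $B$ satisfying \eqref{eq:opt} has $c_2/c_1\ge m^{N/B}/6$.
\item[(iii)] In the spatial model, any design satisfying \eqref{eq:opt} has $B=mN$.
\item[(iv)] For designs that are $\eps$-accurate for the zero--one loss, the bound in (i) holds on a data set in $\mathbb{R}^3$, and $B=mN$ holds on a data set in $\mathbb{R}^4$.
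\end{enumerate}
\end{theorem}

If $\eps\ge m^{-\alpha}$ with $0<\alpha<1$, then $\log(1+\eps m)\ge(1-\alpha)\log(1+m)$, so (i) matches Theorem~\ref{thm:plane}. By (ii), the choice $B=n$ can force $c_2/c_1\ge\sqrt m/6$, however the pairs are selected and weighted. The proof also shows that every pair $(1,j)$ of the planar model is indispensable. Uniform sampling includes a given pair with probability at most $B/(mN)$, so it needs order $mN$ draws to give a relative guarantee with constant probability, even for $p=2$. Table~\ref{tab} collects the results; the examples extend to larger $p$ by appending zero coordinates.

\begin{table}[ht]
\centering
\caption{Worst-case size of the smallest $\eps$-accurate design.}\label{tab}
\begin{tabular}{llll}
\toprule
Loss & Predictors & Size & Range of $\eps\le1/2$\\
\midrule
Hinge & $p=2$ & $\Theta(\eps^{-1}N\log(1+m))$ & $\eps\ge m^{-\alpha}$, fixed $\alpha<1$\\
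Hinge & $p\ge3$ & $mN$ & all\\
Zero--one & $p=3$ & $\Theta(N\log(1+m))$ & fixed\\
Zero--one & $p\ge4$ & $mN$ & all\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}
We asked whether the additive guarantee for the incomplete ROC--SVM can be made relative, uniformly over linear classifiers and data sets, with a subquadratic number of pairs. It can for at most two predictors, where the price at fixed accuracy is a logarithmic factor over $B=n$. It cannot for three or more.

These results have limitations. The lower bounds require one design to serve all standardizations of the predictors, and they use classifiers with very small loss. They do not conflict with good statistical performance of uniform sampling on noisy data. Nor are they bounds on running time, since the full hinge risk can be evaluated by sorting \citep{joachims}. Our constructions inspect all pairs, and finding an optimal design in near-linear time is open. So are the exact logarithmic factor when $\eps$ is close to $1/m$, and the exponent of $1/\eps$ for the AUC with $p=3$, which lies between $1$ and $4/3$.

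\section*{Appendix}
We write $w(R)=\sum_{(i,j)\in R}w_{ij}$ for $R\subseteq\Lambda$, and call the numbers $1,2,4,\dots$ \emph{dyadic}. Let $L$ be the least dyadic number with $L\ge\log_2(4m)$.

Both upper bounds begin with the same reduction. Divide the larger class into at most $2N/m$ parts of size at most $m$. Accurate designs for the resulting subproblems combine into an accurate design for $\Lambda$. In A.2 and A.3 we may therefore assume that both classes have at most $m$ points, and it suffices to obtain sizes $O(mL/\eps)$ and $O(mL\eps^{-4/3})$, respectively.

\subsection*{A.1 Proof of Proposition~\ref{prop:train}}
\begin{proof}
(a) The first claim follows by taking minima. Put $F^*=F(\hat\bbeta)\le F(\mathbf{0})=1$. Since $(1-\eps)F\le\tilde F\le(1+\eps)F$, we have $|\tilde F(\tilde\bbeta)-F^*|\le\eps F^*$ and
\[
F(\tilde\bbeta)\le\frac{1+\eps}{1-\eps}F^*\le(1+4\eps)F^*.
\]
Strong convexity gives $\frac\lambda2\|\tilde\bbeta-\hat\bbeta\|^2\le4\eps F^*$. The two penalty terms are at most $F^*$ and $\frac32F^*$, so they differ by at most $2\sqrt\eps\,(1+\sqrt{3/2})F^*$. Adding $\eps F^*$ proves the last claim.

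(b) Take ellipsoids that shrink to the segment $[-\bbeta,\bbeta]$. By continuity, $V$ and $\tilde V$ converge to the minima of $U$ and $\tilde U$ on this segment. Both $U(t\bbeta)$ and $\tilde U(t\bbeta)$ are nonincreasing in $t$, so both minima are attained at $\bbeta$.
\end{proof}

\subsection*{A.2 Proof of Theorem~\ref{thm:plane}}
\begin{proof}
We may take $p=2$. Let $P=\{\bx_i:i\in I_+\}$ and $Q=\{-\bx_j:j\in I_-\}$, and write pairs as $(a,b)\in P\times Q$. A \emph{range} is a set
\[
R=\{(a,b):\bu^\top(a+b)\le\tau\},
\]
where $\bu$ is a unit vector and $\tau\in\mathbb{R}$. We have $\phi(t)=\int_0^\infty\mathbf{1}\{\phi(t)>y\}\,dy$, and the pairs whose loss exceeds $y$ form a range. It therefore suffices to achieve
\begin{align}\label{eq:range}
\bigl|w(R)-|R|\bigr|\le\eps|R|\quad\text{for every range }R.
\end{align}
Each range is cut out by a line that passes through no $a+b$, so it remains a range after a small perturbation of the data. We may thus assume that within each class the points are distinct and no three are collinear.

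\medskip\noindent\emph{Step 1: ranks and windows.}
Define the rank $r_a(\bu)=|\{a'\in P:\bu^\top a'\le\bu^\top a\}|$. Define $r_b(\bu)$ in the same way within $Q$, and $r_{ab}(\bu)$ as the rank of $a+b$ among all pairs. Then
\begin{align}\label{eq:prod}
r_{ab}(\bu)\ge r_a(\bu)\,r_b(\bu).
\end{align}
If $\bu$ lies on an arc of length less than $\pi$ with endpoints $\bu_1,\bu_2$, it is a nonnegative combination of them. A point counted in direction $\bu$ is then counted in direction $\bu_1$ or $\bu_2$. Hence each of the three rank functions satisfies
\begin{align}\label{eq:sub}
r(\bu)\le r(\bu_1)+r(\bu_2).
\end{align}
The function $r_a$ changes only where $a$ ties with another point of $P$. There it changes by one, and it takes the larger value at the tie. The same holds for $r_b$.

Choose $\bu_a$ minimizing $r_a$, with no ties within either class, and choose $\bu_{ab}$ minimizing $r_{ab}$. The \emph{window} $W_a(\rho)$ is the connected component of $\{\bu:r_a(\bu)\le2\rho\}$ that contains $\bu_a$. It is an open arc, possibly empty or the whole circle, and it increases with $\rho$. Define $W_b(\rho)$ likewise. Windows have two properties.
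\begin{enumerate}
\item[(W1)] If $r_a(\bu)\le\rho$, then $\bu$ and $\bu_a$ belong to $W_a(\rho)$. This follows from \eqref{eq:sub}. If $\bu=-\bu_a$, first move $\bu$ slightly, which does not increase the rank.
\item[(W2)] A direction belongs to $W_a(\rho)$ for at most $2\rho$ points $a\in P$, because at most $2\rho$ points have rank at most $2\rho$.
\end{enumerate}

Let $E_b(s)$ be the set of directions in which $b$ ties with another point of $Q$ and $r_b\le4s$. The classical bound on low levels \citep{alon} takes the form
\begin{align}\label{eq:events}
\sum_{b\in Q}|E_b(s)|\le16sm.
\end{align}
To verify it, traverse a half-circle whose endpoints have no ties. Any two points tie exactly once. Charge that tie to the point whose projection was larger before it. Consider the first tie in $E_b(s)$ charged to $b$. The partners in this and all later ties charged to $b$ are counted by $r_b$ at that moment, so there are at most $4s$ of them. There are two half-circles and two points in each tie, which gives \eqref{eq:events}.

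\medskip\noindent\emph{Step 2: classification of pairs.}
Say that $(a,b)$ is \emph{centered} at $a$ if $r_a(\bu_{ab})\le r_b(\bu_{ab})$, and at $b$ otherwise. We treat the pairs centered in $P$. The others are handled with $P$ and $Q$ exchanged.

The \emph{scale} of the pair is the dyadic $s$ with $s\le r_b(\bu_{ab})<2s$. Its \emph{activity} is the least dyadic $v$ for which at least one of the following holds:
\begin{align}
r_a(\bu_{ab})&\ge\frac{s}{8Lv},\label{eq:loose}\\
|E_b(s)\cap W_a(\rho)|&\le Lv\rho\quad\text{for every dyadic }\rho\le m.\label{eq:steady}
\end{align}
The pair is \emph{loose} if \eqref{eq:loose} holds at this $v$, and \emph{steady} otherwise. We claim that
\begin{align}\label{eq:count}
\text{at most }64sm/v\text{ pairs have scale $s$ and activity $v$}.
\end{align}

For any pair of scale $s$, the arcs $W_a(2s)$ and $W_b(2s)$ intersect, by (W1). When two arcs intersect, one contains the directions immediately after the starting point of the other; a whole circle is given an arbitrary starting point. There are at most $2m$ starting points, so (W2) bounds the number of intersecting pairs by $8sm$. This proves \eqref{eq:count} for $v=1$.

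If $v\ge2$, then \eqref{eq:steady} fails at $v/2$, so $|E_b(s)\cap W_a(\rho)|>Lv\rho/2$ for some dyadic $\rho\le m$. By (W2) and \eqref{eq:events},
\[
\sum_{a,b}|E_b(s)\cap W_a(\rho)|\le32\rho sm.
\]
Each $\rho$ thus accounts for at most $64sm/(Lv)$ pairs. There are at most $L$ values of $\rho$, and \eqref{eq:count} follows.

\medskip\noindent\emph{Step 3: the design.}
Put $h=100/\eps$ and
\[
\gamma_{s,v}=\min\left\{\frac{s}{h\sqrt v},\ \frac{s^2}{h^2L^2v^{3/2}}\right\},\qquad
g_{s,v}=\max\{1,\lfloor\gamma_{s,v}\rfloor\}.
\]
A \emph{group} consists of all pairs with the same center $a$, scale, activity and status (loose or steady). Sort each group by increasing $r_b(\bu_a)$. Append dummy entries until its length is a multiple of $g=g_{s,v}$, and cut it into consecutive blocks of length $g$. Independently draw one uniform entry from each block, and give it weight $g$ unless it is a dummy.

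Each pair is selected with probability $1/g\le\min\{1,2/\gamma_{s,v}\}$. There are at most $L$ scales, and $\sum_{s\text{ dyadic}}\min\{s,A^2/s\}\le4A$ for $A>0$. By \eqref{eq:count}, the expected number of selected pairs is at most
\begin{align}\label{eq:size}
\sum_{s,v}\frac{128m}{v}\left(h\sqrt v+\min\left\{s,\frac{h^2L^2v^{3/2}}{s}\right\}\right)
\le128\,mhL\sum_{v\text{ dyadic}}\bigl(v^{-1/2}+4v^{-1/4}\bigr)=O(mL/\eps).
\end{align}

\medskip\noindent\emph{Step 4: the error on one range.}
Fix a range $R$ of size $k\ge1$, and choose its direction $\bu$ different from every $-\bu_{ab}$. Put $S_a=|\{b:(a,b)\in R\}|$. Then
\begin{align}\label{eq:stair}
\sum_aS_a=k,\qquad r_a(\bu)S_a\le k,\qquad (a,b)\in R\iff r_b(\bu)\le S_a.
\end{align}
A block $J$ contributes $\xi_J=g\mathbf{1}\{\text{the drawn entry is in }R\}-|J\cap R|$ to the error. These variables are independent and centered. Each lies in an interval of length $g$ and has variance at most $g|J\cap R|$. Also $\xi_J=0$ unless $J$ is \emph{split}, meaning that it has entries both inside and outside $R$; dummies count as outside. A split block has $2\le g\le\gamma_{s,v}$.

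First consider the groups with $s^2\le20kLv$. Their split blocks have $g\le20k/(h^2L)$, so their total variance is at most $20k^2/(h^2L)$. By Bernstein's inequality, their total contribution exceeds $\eps k/6$ in absolute value with probability at most
\[
2\exp(-\eps^2h^2L/1500)\le2e^{-6L}.
\]

Now consider a group with $s^2>20kLv$ that contains a pair $(a,b)\in R$. We have $r_{ab}(\bu_{ab})\le r_{ab}(\bu)\le k$. If the group were loose, \eqref{eq:prod} and \eqref{eq:loose} would give $k\ge s^2/(8Lv)$, which is false. So the group is steady. The number $\rho_0=s/(8Lv)$ exceeds $r_a(\bu_{ab})\ge1$, and hence is dyadic and at most $m$.

For every member $(a,b')$ of the group, $W_a(\rho_0)$ contains $\bu_{ab'}$. By \eqref{eq:steady}, it contains at most $s/8$ directions of $E_{b'}(s)$. Start at $\bu_{ab'}$, where $s\le r_{b'}<2s$, and move through the window. By induction on the ties encountered, the rank stays within $s/8$ of its initial value, and each tie belongs to $E_{b'}(s)$. Thus
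\begin{align}\label{eq:stable}
r_{b'}\ge7s/8\text{ on }W_a(\rho_0),\quad\text{and every tie of $b'$ in }W_a(\rho_0)\text{ belongs to }E_{b'}(s).
\end{align}

We next show that $r_a(\bu)\le\rho_0$. Otherwise $r_a(\bu')=\rho_0$ at some $\bu'$ on the shorter arc from $\bu_{ab}$ to $\bu$. By (W1), $\bu'\in W_a(\rho_0)$. Then \eqref{eq:sub}, \eqref{eq:prod} and \eqref{eq:stable} give the contradiction
\[
2k\ge r_{ab}(\bu')\ge\rho_0\cdot\frac{7s}{8}=\frac{7s^2}{64Lv}>2k.
\]
It follows that $\bu\in W_a(\rho_0)$, and therefore
\begin{align}\label{eq:scale}
S_a\ge r_b(\bu)\ge7s/8.
\end{align}

Let $\rho\le\rho_0$ be the least dyadic number with $\rho\ge r_a(\bu)$. Both $\bu$ and $\bu_a$ lie in $W_a(\rho)$. By \eqref{eq:steady} and \eqref{eq:stable}, every member of the group satisfies
\[
|r_{b'}(\bu)-r_{b'}(\bu_a)|\le x,\qquad\text{where }x=Lv\rho\le2Lv\,r_a(\bu).
\]
By \eqref{eq:stair}, members with $r_{b'}(\bu_a)\le S_a-x$ are in $R$, and members with $r_{b'}(\bu_a)>S_a+x$ are not. The sorted list therefore consists of a prefix inside $R$, a middle part with at most $2x$ entries, and a suffix outside $R$. All but at most two of its split blocks lie wholly in the middle part.

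We sum over these groups, using \eqref{eq:scale} and $\sum_vv^{-1/2}<7/2$. The exceptional blocks, at most two per group, contribute in absolute value at most
\[
\sum_a\sum_{s\le8S_a/7}\sum_v\frac{2s}{h\sqrt v}\le\frac{16k}{h}\le\frac{\eps k}{6}.
\]
Each group has at most $2x/g$ other split blocks. For all of those blocks together,
\[
\sum_Jg^2\le\sum_a\sum_{s\le8S_a/7}\sum_v4Lv\,r_a(\bu)\frac{s^2}{h^2L^2v^{3/2}}
\le\frac{25}{h^2L}\sum_ar_a(\bu)S_a^2\le\frac{25k^2}{h^2L},
\]
where the last step is \eqref{eq:stair}. By Hoeffding's inequality, their contribution exceeds $\eps k/6$ in absolute value with probability at most $2\exp(-\eps^2h^2L/450)\le2e^{-6L}$.

\medskip\noindent\emph{Step 5: all ranges.}
The pairs centered in $P$ contribute an error of at most $\eps k/2$, except with probability $4e^{-6L}$. The same holds for those centered in $Q$. At most $m^2$ points in the plane determine at most $m^4$ nonempty ranges. So \eqref{eq:range} fails with probability at most $8m^4e^{-6L}<1/4$. By \eqref{eq:size} and Markov's inequality, the design has size $O(mL/\eps)$ with probability at least $1/2$. Some outcome has both properties.
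\end{proof}

\subsection*{A.3 Proof of Theorem~\ref{thm:auc}}
We use three known results. Given vectors $\bv_1,\dots,\bv_q$, with repetitions allowed, call a set $\{t:\bbeta^\top\bv_t\le0\}$ a \emph{central range}.
\begin{enumerate}
\item[(F1)] \citep{clarkson} For $q$ vectors in $\mathbb{R}^{d+1}$, $d\in\{2,3\}$, there are $O((q+1)(l+1)^{d-1})$ central ranges of size at most $l$.
\item[(F2)] \citep{dutta,mustafa} Let $\nu$ be a measure of total mass $\mu$ on finitely many vectors in $\mathbb{R}^3$, and let $0<\delta\le\kappa$. A family of central ranges of mass at most $\kappa$, whose pairwise symmetric differences have mass greater than $\delta$, has $O(1+\mu\kappa/\delta^2)$ members.
\item[(F3)] \citep{lovett} Suppose finitely many vectors $\bv_t\in\mathbb{R}^q$ and thresholds $c_t\ge0$ satisfy $\sum_te^{-c_t^2/16}\le q/16$. Then some $\chi\in[-1,1]^q$ has at least $q/2$ coordinates equal to $\pm1$ and satisfies $|\chi^\top\bv_t|\le c_t\|\bv_t\|_2$ for all $t$.
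\end{enumerate}
Here (F1) is the bound on cells of depth at most $l$ in an arrangement of halfspaces in $\mathbb{R}^d$, applied on each hyperplane $\beta_t=\pm1$. General position is unnecessary, since one can fix a witness for each range, enlarge the halfspaces slightly and perturb them. Fact (F2) is the shallow packing lemma combined with (F1); the weighted form follows by rational approximation and repetition of vectors. In (F3), the tolerance of the published statement is removed by compactness.

\begin{proof}
Take $p=3$. We must establish \eqref{eq:range} for the central ranges of the vectors $\bx_i-\bx_j$. For $z\in\Lambda$, let $D_z$ be the least size of a central range containing $z$. We first show that
\begin{align}\label{eq:sens}
\sum_{z\in\Lambda}\frac1{D_z}\le\Sigma:=C_1mL.
\end{align}
For $z=(i,j)$, choose $\bbeta$ attaining $D_z$ and put $\tau=\bbeta^\top\bx_i$. Let $E_+$ be the positives with score at most $\tau$, and $E_-$ the negatives with score at least $\tau$. Then $i\in E_+$, $j\in E_-$ and $D_z\ge|E_+||E_-|$. Give $z$ the dyadic type $(r,s)$ with $r\le|E_+|<2r$ and $s\le|E_-|<2s$.

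Fix a type. Independently retain each positive with probability $1/(2r)$ and each negative with probability $1/(2s)$. For a pair of this type, with probability at least $1/(4e^2rs)$ the retained members of $E_+\cup E_-$ are exactly $i$ and $j$. In that event $\{i,j\}$ is a central range of the retained vectors $y_t(\bx_t,-1)\in\mathbb{R}^4$. By (F1), the expected number of such ranges is $O(m/r+m/s)$. The type therefore contains $O(rs(m/r+m/s))$ pairs, each with $D_z\ge rs$. Summing $m/r+m/s$ over dyadic $r,s\le m$ proves \eqref{eq:sens}.

Start with all weights equal to one. We repeatedly reduce the support while maintaining
\begin{align}\label{eq:inv}
\sum_z\frac{w_z}{D_z}\le\Sigma,\qquad w(R)\le2|R|\ \text{ for all central ranges }R.
\end{align}
Suppose the current size $B$ is at least $B_0=C_2\Sigma\eps^{-4/3}$, where $C_2$ will be large. Put $\eta=2\Sigma/B$ and $Z=\{z:0<w_z\le\eta D_z\}$. By \eqref{eq:inv}, $|Z|\ge B/2$.

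For dyadic $k\le m^2$, let $\mathcal R_k$ be the central ranges with $k\le|R|<2k$. Let $\nu_k$ give mass $w_z^2/k^2$ to each $z\in Z$ with $D_z<2k$. For $R\in\mathcal R_k$, put $\bv_R=(w_z\mathbf{1}\{z\in R\}/k)_{z\in Z}$. Every $z\in R$ has $D_z<2k$, so for $R,R'\in\mathcal R_k$,
\[
\|\bv_R-\bv_{R'}\|_2^2=\nu_k(R\triangle R'),\qquad \nu_k(R)\le\frac{2\eta\,w(R)}{k}\le8\eta.
\]
Moreover,
\[
\sum_k\nu_k(Z)\le\frac{16}3\sum_{z\in Z}\frac{w_z^2}{D_z^2}\le6\eta\Sigma.
\]

Set $\delta_l=A\eta^{3/2}4^{-l}$ for $l\ge0$. We choose the constant $A$ large, and then $C_2$ large in terms of $A$; in particular $\delta_0\le8\eta$. Let $\mathcal N_{k,l}$ be a maximal subfamily of $\mathcal R_k$ whose pairwise symmetric differences have $\nu_k$-mass greater than $\delta_l$. There are at most $2L$ values of $k$, so (F2) gives
\[
\sum_k|\mathcal N_{k,l}|\le C\left(L+\frac{\eta^2\Sigma}{\delta_l^2}\right)
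=C\left(L+\frac{16^lB}{2A^2}\right)\le\frac{16^lB}{100}.
\]
Stop at a level at which every distinct vector $\bv_R$ is represented. By maximality, each $R\in\mathcal N_{k,l}$ with $l\ge1$ has a parent $R'\in\mathcal N_{k,l-1}$ with $\|\bv_R-\bv_{R'}\|_2^2\le\delta_{l-1}$.

Apply (F3) in $\mathbb{R}^Z$. Give threshold zero to $(w_z/D_z)_{z\in Z}$ and to $\bv_R$ for every $R$ at level zero. Give threshold $8\sqrt l$ to each difference between a vector at level $l$ and its parent. The hypothesis holds because
\[
1+\frac{B}{100}\sum_{l\ge0}(16e^{-4})^l\le\frac B{32}\le\frac{|Z|}{16}.
\]
Following the chain of parents, we obtain for every $R\in\mathcal R_k$
\[
\Bigl|\sum_{z\in R\cap Z}w_z\chi_z\Bigr|\le k\sum_{l\ge1}8\sqrt{l\,\delta_{l-1}}\le C_3(\Sigma/B)^{3/4}|R|,
\]
where $C_3$ depends on $A$ but not on $C_2$.

After changing the sign of $\chi$ if necessary, at least $B/8$ of its coordinates equal $-1$. Replace $w_z$ by $w_z(1+\chi_z)$ on $Z$. The weights stay nonnegative, $\sum_zw_z/D_z$ is unchanged, and the size falls to at most $7B/8$. Repeat until the size is below $B_0$. The relative errors of the rounds are dominated by a geometric series with sum $O(C_3(\Sigma/B_0)^{3/4})$, which is at most $\eps$ for large $C_2$. This maintains \eqref{eq:inv} inductively and proves \eqref{eq:range}.
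\end{proof}

\subsection*{A.4 Proof of Theorem~\ref{thm:lower}}
\begin{proof}
In the planar model, write $\delta_i=\eta^{m+1-i}$ for $1\le i\le m+1$. Fix $j_0$, and for $0<\tau\le1$ put $\bbeta=(-2j_0,1)^\top/(N^2-j_0^2+\tau)$. All margins $\bbeta^\top(\bx_i^+-\bx_j^-)$ are positive, and
\begin{align}\label{eq:margin}
1-\bbeta^\top(\bx_i^+-\bx_j^-)=\frac{\tau-\delta_i-(j-j_0)^2}{N^2-j_0^2+\tau}.
\end{align}
Take $\tau=\delta_{k+1}$ with $1\le k\le m$. The numerator is positive exactly when $j=j_0$ and $i\le k$, and it then lies in $[(1-\eta)\tau,\tau]$. With $T_k=\sum_{i\le k}w_{ij_0}$, Proposition~\ref{prop:train}(b) gives
\begin{align}\label{eq:cum}
c_1(1-\eta)k\le T_k\le\frac{c_2k}{1-\eta},\qquad k=1,\dots,m.
\end{align}

Let $i_1<\dots<i_q$ be the indices with $w_{ij_0}>0$, and put $i_{q+1}=m+1$. By \eqref{eq:cum}, $i_1=1$. Since $T_k$ is constant for $i_l\le k<i_{l+1}$, we also have $i_{l+1}-1\le\kappa i_l$, where $\kappa=c_2/\{c_1(1-\eta)^2\}$. By induction,
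\begin{align}\label{eq:geom}
m\le\kappa+\kappa^2+\dots+\kappa^q=\frac{\kappa^q-1}{1-1/\kappa}.
\end{align}

(i) Here $\kappa=(1+\eps)/(1-\eps)^3$, so $1-1/\kappa\ge\eps$ and $\log\kappa\le6\eps$. Then \eqref{eq:geom} gives $q\ge\log(1+\eps m)/(6\eps)$. Sum over the $N$ choices of $j_0$.

(ii) Here $\kappa=4c_2/c_1\ge4$, and \eqref{eq:geom} gives $\kappa\ge(3m/4)^{1/q}\ge\frac34m^{1/q}$. Some $j_0$ has $q\le B/N$, which proves the claim.

(iii) Fix $(i_0,j_0)$ in the spatial model. Put $c=2-\sigma_{i_0}^2-t_{j_0}^2\ge0$ and $\bbeta=(-2\sigma_{i_0},-2t_{j_0},1)^\top/(c+\tau)$. Then
\[
\bbeta^\top(\bx_i^+-\bx_j^-)=\frac{c+(\sigma_i-\sigma_{i_0})^2+(t_j-t_{j_0})^2}{c+\tau}\ge0.
\]
For small $\tau>0$, this is less than one at $(i_0,j_0)$ and greater than one at every other pair. If $w_{i_0j_0}=0$, then $\tilde U(\bbeta)=0<U(\bbeta)$, contrary to Proposition~\ref{prop:train}(b).

(iv) In either model, append a coordinate equal to $0$ on the positives and $1$ on the negatives. The vector $(\bbeta^\top,1)^\top$ has zero--one loss equal to one exactly on the pairs whose original margin is at most one. In the planar model with $\eta=\eps$, take $\tau=\delta_k$ in \eqref{eq:margin}. These pairs are then $(1,j_0),\dots,(k,j_0)$, so $|T_k-k|\le\eps k$. This implies \eqref{eq:cum}, and the proof of (i) applies. In the spatial model, the vector from (iii) isolates the single pair $(i_0,j_0)$, which must therefore have positive weight.
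\end{proof}
\end{document}
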